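# Geodesic Convexity versus Change of Variables: A Classification of Irreducible Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract—A geodesically convex (g-convex) problem in positive scalars becomes convex after taking logarithms. We ask when covariance estimation has a substitute for the logarithm, namely a data-independent change of variables that makes the negative log-likelihood convex for every data set. We answer this for all irreducible, zero mean Gaussian models that are complete, totally geodesic and closed under scaling. A substitute exists in exactly three cases: the logarithms of the covariances are closed under squaring, their traceless parts are closed under cubing, or the unit determinant covariances form a real hyperbolic space. In each case we give an explicit bijection. Otherwise none exists, even locally and even with redundant variables. Consequently, a Kronecker model with several nontrivial factors can be made convex in this way only if it has exactly two factors, both of size two. The method also settles the joint likelihoods of the scaled Gaussian and hybrid robust Kronecker models.**

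**Index Terms—Cayley transform, geodesic convexity, hidden convexity, Jordan algebras, Kronecker models, robust covariance estimation.**

## I. INTRODUCTION

Many estimation problems look non-convex only because of the variables in which they are written. Geometric programs become convex in logarithmic variables [2], and the Gaussian negative log-likelihood becomes convex in the inverse covariance. Other problems are tractable because they are convex along the geodesics of the positive definite cone. This holds for Tyler's estimator [3], [4], and Wiesel [1] proved it for scaled Gaussian, Kronecker and hybrid models. G-convexity has since become the basis of existence and sample complexity results for Kronecker models [5], [6], and it extends to models defined by self-adjoint matrix groups [7].

It is natural to ask whether these two explanations are really different. Wiesel motivates g-convexity by problems for which no convexifying change of variables is known [1, Sec. II-B]. Allen-Zhu *et al.*, who study the Kronecker problem under the name of operator scaling, also remark that no global change of variables appears to turn g-convex functions into convex ones [8, Sec. 1.1]. The closest reduction that we know expresses that problem as an infimum of geometric programs over the unitary group [9], which leaves a non-convex outer problem.

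Curvature does not settle the question. It prevents a single change of variables from convexifying *all* g-convex functions, but the likelihoods of a model span only a finite dimensional space. Indeed, the unstructured model is curved, and its likelihood is convex in the inverse covariance.

Our main result is a complete answer for irreducible g-convex models, that is, those which do not split into independent blocks. We seek a map from an open convex set into the model that does not depend on the data and makes every negative log-likelihood convex. Such a map exists if and only if the tangent space of the model satisfies one of three algebraic conditions. When one of them holds, the map can be chosen to be an explicit bijection. When all fail, no map works on any open piece of the model, whatever the number of variables. No smoothness is assumed.

We then return to the models of [1]. A Kronecker model with several nontrivial factors can be convexified only in the format $2\times2$, where maximum likelihood (ML) estimation reduces to a convex program with one linear matrix inequality. The robust and hybrid models are reducible, but the proof extends to them. With at least two samples of dimension at least two, their joint likelihood can be convexified only for two samples in the plane.

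The maps in the positive direction have classical origins. Models that are linear in both the covariance and its inverse correspond to Jordan algebras, as shown by Seely [10] and Jensen [11]. The Cayley transform is the usual bounded realization of the symmetric space of a Jordan triple system [12]. Projective models of hyperbolic space go back to Beltrami and Klein and have been used in g-convex optimization [13]. Lemma 2 below is a low regularity form of Beltrami's theorem. The main contribution, which to our knowledge is new, is that these three constructions exhaust the irreducible models.

Section II states the classification. Sections III and IV prove sufficiency and necessity. Sections V and VI treat the Kronecker, robust and hybrid models, and Section VII treats concentrated likelihoods. Section VIII discusses the scope of the results. A regularity lemma is proved in the Appendix.

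We write $\mathbb S^p$ and $\mathbb S^p_{++}$ for the real symmetric and positive definite $p\times p$ matrices, $|K|$ for the determinant, $\preceq$ for the semidefinite order and $[G,H]=GH-HG$. Norms are Euclidean or Frobenius, and quadratic maps are homogeneous. The letter $C$ stands for a positive constant that may change between lines.

## II. CONVEX PARAMETRIZATIONS

### A. G-Convex Models

*Definition 1:* Let $p\ge2$, and let $\mathcal P\subset\mathbb S^p$ be a linear space of traceless matrices such that
$$[G,[G,H]]\in\mathcal P\quad\text{for all }G,H\in\mathcal P.\tag{1}$$
Put $\mathcal L=\mathbb RI\oplus\mathcal P$. We call $\mathcal M=\{e^H:H\in\mathcal L\}$ a *g-convex model*. It is *irreducible* if no subspace other than $0$ and $\mathbb R^p$ is invariant under all of $\mathcal P$.

We give $\mathbb S^p_{++}$ the metric $\|K^{-1/2}\dot KK^{-1/2}\|$. Its geodesics are those of [1]. They solve $\ddot K=\dot KK^{-1}\dot K$, and the curvature tensor at $I$ is
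$$R(G,H)F=-\tfrac14[[G,H],F].\tag{2}$$
The sets in Definition 1 are exactly the complete, connected, totally geodesic submanifolds that contain the positive multiples of $I$ [14], [15, Ch. IV]. Containing $I$ is a normalization, achieved by a linear transformation of the data. These sets satisfy
$$K^{-1/2}\mathcal MK^{-1/2}=\mathcal M\quad\text{for all }K\in\mathcal M.\tag{3}$$

Since $\mathcal M$ is closed under inversion, we let $K\in\mathcal M$ denote the inverse covariance. Up to constants, the negative log-likelihood of $n\ge1$ independent zero mean Gaussian samples is
$$L(K)=\sum_{i=1}^n x_i^TKx_i-n\log|K|.\tag{4}$$

### B. The Classification

*Definition 2:* A *convex parametrization* of $\mathcal M$ is a map $\phi:\Omega\to\mathcal M$, defined on an open convex set $\Omega\subset\mathbb R^d$ of any finite dimension, such that:

- its image contains a nonempty relatively open subset of $\mathcal M$;
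- $L\circ\phi$ is convex for every data set $x_1,\dots,x_n$.

Scaling the data to zero and to infinity shows that the second requirement is equivalent to
$$x^T\phi(\cdot)x\text{ is convex for all }x,\qquad\log|\phi(\cdot)|\text{ is concave}.\tag{5}$$
It is therefore independent of $n$. If it fails, it fails on an open set of data, and hence with positive probability.

*Theorem 1:* For an irreducible g-convex model $\mathcal M$, the following are equivalent.

1. $\mathcal M$ has a convex parametrization.
2. $\mathcal M$ has a convex parametrization that is a bijection onto $\mathcal M$.
3. At least one of these conditions holds:
   - **(a)** $H^2\in\mathcal L$ for all $H\in\mathcal L$;
   - **(b)** $H^3\in\mathcal P$ for all $H\in\mathcal P$;
   - **(c)** $[G,[G,H]]\in\operatorname{span}\{G,H\}$ for all $G,H\in\mathcal P$.

For an irreducible model, (c) says that $\exp\mathcal P$ has constant negative curvature.

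### C. Weights and Roots

We recall the structure theory needed in the proof. Let $\Gamma$ be the compact group of orthogonal matrices $U$ with $U\mathcal PU^T=\mathcal P$. Fix a maximal commuting subspace $\mathcal A\subset\mathcal P$, and let $r=\dim\mathcal A$. Joint diagonalization gives
$$\mathbb R^p=\bigoplus_{\lambda\in\Lambda}V_\lambda,\qquad Ax=\lambda(A)x\quad(A\in\mathcal A,\ x\in V_\lambda).$$
The linear functionals $\lambda\in\Lambda$ are the *weights*. They span $\mathcal A^*$.

The following facts are standard for the reductive Lie algebra $[\mathcal P,\mathcal P]\oplus\mathcal P$ [16, Chs. VI–VII].

**(F1)** Every commuting subset of $\mathcal P$ can be moved into $\mathcal A$ by conjugation with an element of $\Gamma$.

**(F2)** There are a root system $\Sigma\subset\mathcal A^*$, possibly non-reduced, and an orthogonal decomposition
$$\mathcal P=\mathcal A\oplus\bigoplus_{\alpha\in\Sigma,\ \alpha>0}\mathcal P_\alpha.$$
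The elements of $\mathcal P_\alpha$ have the form $X+X^T$, where $[A,X]=\alpha(A)X$ for all $A\in\mathcal A$. Thus they map $V_\lambda$ into $V_{\lambda+\alpha}\oplus V_{\lambda-\alpha}$. The Weyl group, generated by the reflections $s_\alpha$, acts on $\mathcal A$ through elements of $\Gamma$.

**(F3)** For $\lambda\in\Lambda$ and $\alpha\in\Sigma$, the number $k=2\langle\lambda,\alpha\rangle/\langle\alpha,\alpha\rangle$ is an integer, and $\lambda-j\alpha\in\Lambda$ for every integer $j$ between $0$ and $k$. If $\alpha>0$ and both $\lambda$ and $\lambda+\alpha$ are weights, then every nonzero element of $\mathcal P_\alpha$ has a nonzero block from $V_\lambda$ to $V_{\lambda+\alpha}$.

**(F4)** If the model is irreducible, then $\Sigma$ spans $\mathcal A^*$. Moreover, write $\mathcal A=\bigoplus_j\mathcal A_j$ according to the irreducible components of $\Sigma$. Then some weight has a nonzero restriction to every $\mathcal A_j$.

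Fact (F3) is the representation theory of the copy of $\mathfrak{sl}_2$ generated by $X$ and $X^T$, acting on $\bigoplus_jV_{\lambda+j\alpha}$. For (F4), an element of $\mathcal A$ annihilated by all roots commutes with $\mathcal P$, so it is scalar and hence zero. Also, an irreducible constituent of $\mathbb C^p$ is a tensor product of nontrivial representations of the simple ideals, and we can add one nonzero weight from each factor.

Finally, when $\Sigma\ne\emptyset$,
$$\text{(c)}\iff r=1\text{ and }\Sigma=\{\pm\alpha\}.\tag{6}$$
Indeed, (c) says that $[G,[G,\cdot]]$ acts as a scalar on $\mathcal P/\mathbb RG$ for each $G\ne0$. By (F1) we may take $G\in\mathcal A$. The eigenvalues are then the numbers $\alpha(G)^2$, together with zero if $r\ge2$.

## III. THREE CHANGES OF VARIABLES

This section proves that statement 3 of Theorem 1 implies statement 2. The first two constructions do not need irreducibility.

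*Proposition 1:* Under (a), $\mathcal M=\mathcal L\cap\mathbb S^p_{++}$, and the identity map is a convex parametrization.

*Proof:* By polarization, $GH+HG\in\mathcal L$ for $G,H\in\mathcal L$. Hence $\mathcal L$ contains all polynomials in each of its elements. It is therefore closed under exponentials, and under logarithms of positive definite elements. Property (5) is immediate. ∎

*Proposition 2:* Under (b), the map
$$\phi(\rho,Z)=\rho(\rho I+Z)(\rho I-Z)^{-1}=2\rho^2(\rho I-Z)^{-1}-\rho I\tag{7}$$
is a bijective convex parametrization on $\{(\rho,Z):Z\in\mathcal P,\ -\rho I\prec Z\prec\rho I\}$.

*Proof:* Polarization gives $H^2G+HGH+GH^2\in\mathcal P$ for $G,H\in\mathcal P$. By induction, $\mathcal P$ contains all odd powers of its elements, and so it is closed under odd matrix functions. Since
$$\log\phi(\rho,Z)=(\log\rho)I+2\operatorname{artanh}(Z/\rho),$$
the map is a bijection onto $\mathcal M$, and $\log|\phi|=p\log\rho$ is concave. Finally, $(\rho x)^T(\rho I-Z)^{-1}(\rho x)$ is a matrix fractional function of linear arguments, and is therefore convex. ∎

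*Proposition 3:* An irreducible model satisfying (c) has a bijective convex parametrization on a Lorentz cone.

*Proof:* By (6), $\mathcal A$ is spanned by a matrix $A$ with $\alpha(A)=2$. Its eigenvalues $k_1,\dots,k_p$ are integers by (F3). They all have the same parity, because the eigenspaces of each parity span an invariant subspace.

Rescale the metric so that $A$ has unit length. By (2), $\exp\mathcal P$ then has curvature $-1$. Let $m=\dim\mathcal P$ and
$$\Omega=\Big\{u\in\mathbb R^{m+1}:u_0>\sqrt{u_1^2+\dots+u_m^2}\Big\},\qquad \nu(u)=\sqrt{u_0^2-u_1^2-\dots-u_m^2}.$$
There is an isometry $\iota$ from the hyperboloid $\{u\in\Omega:\nu(u)=1\}$ onto $\exp\mathcal P$. Identifying $\mathbb R^m$ with $\mathcal P$, it sends $(\cosh t,H\sinh t)$ to $e^{tH}$ for unit $H$. Define the bijection
$$\phi(u)=\begin{cases}\nu(u)\,\iota(u/\nu(u)),&k_i\text{ odd},\\ u_0\,\iota(u/\nu(u)),&k_i\text{ even}.\end{cases}\tag{8}$$
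Its log-determinant is $p\log\nu(u)$ or $p\log u_0$, and both are concave.

Every segment in $\Omega$ lies in a sector $\{\beta_+v_++\beta_-v_-:\beta_\pm>0\}$, where $v_\pm$ lie on the boundary of $\Omega$ and are scaled so that $\nu^2=\beta_+\beta_-$. The curve $e^tv_++e^{-t}v_-$ is a unit speed geodesic. Its image under $\iota$ is $B\operatorname{diag}\{e^{k_it}\}B^T$ for a fixed matrix $B$.

Put $y=\beta_+/\beta_-=e^{2t}$, and write $u_0=c_+\beta_++c_-\beta_-$ with $c_\pm>0$. On the sector, $B^{-1}\phi B^{-T}$ is diagonal, with entries
$$\beta_-\,y^{(k_i+1)/2}\qquad\text{or}\qquad\beta_-\big(c_+y^{k_i/2+1}+c_-y^{k_i/2}\big),$$
respectively. All the exponents are integers, and integer powers are convex on $y>0$. The entries are thus perspectives of convex functions, which proves (5). ∎

## IV. NECESSITY

We first show that the second derivative of a convex parametrization satisfies two algebraic inequalities. Outside cases (a)–(c), these force lines of constant determinant to be mapped to geodesics. This in turn forces constant curvature, a contradiction.

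### A. Second Derivatives

*Lemma 1:* Let $\phi$ be a convex parametrization of a g-convex model. Then $\phi$ has a locally Lipschitz derivative. For every $z\in\Omega$, with $K=\phi(z)$, the linear map
$$H_z(v)=K^{-1/2}D\phi(z)[v]K^{-1/2}$$
is onto $\mathcal L$. For almost every $z$ there is a quadratic map $W_z:\mathcal L\to\mathcal L$ such that
$$K^{-1/2}D^2\phi(z)[v,v]K^{-1/2}=H^2+W_z(H),\qquad H=H_z(v),$$
and $W=W_z$ satisfies
$$H^2+W(H)\succeq0,\qquad\operatorname{Tr}W(H)\le0\tag{9}$$
for all $H\in\mathcal L$.

The proof is in the Appendix.

*Definition 3:* A quadratic map $W:\mathcal P\to\mathcal L$ is *admissible* if (9) holds for all $H\in\mathcal P$.

*Lemma 2:* Suppose that a g-convex model has a convex parametrization, and that every admissible map satisfies $W(H)\in\mathbb RH$ for all $H\in\mathcal P$. Then (c) holds.

*Proof:* By (9), $\|W_z(H)\|\le2\|H\|^2$. Write $H=H_0+\eta I$ with $H_0\in\mathcal P$. By hypothesis, $W_z(H_0)=\theta H_0$ with $|\theta|\le2\|H\|$. Therefore
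$$W_z(H)=\theta H+O(|\operatorname{Tr}H|\,\|H\|),$$
uniformly in $z$.

Call a compact segment in $\Omega$ *good* if $W_z$ exists at almost all of its points. Along a good segment put $K(t)=\phi(z+tv)$ and $\sigma(t)=\log|K(t)|$. Since $\dot\sigma=\operatorname{Tr}H$ and $\ddot\sigma=\operatorname{Tr}W$, we have almost everywhere
$$\ddot K-\dot KK^{-1}\dot K=\theta(t)\dot K+O(|\dot\sigma|),\qquad\ddot\sigma=O(|\dot\sigma|).\tag{10}$$
For fixed $v$, the function $\theta$ and the implied constants are uniformly bounded on compact subsets of $\Omega$.

Now take any segment on which $\dot\sigma$ vanishes at some point. By Fubini's theorem it is a limit of parallel good segments. Along these, $\dot\sigma\to0$ uniformly by Gronwall's inequality, and the curves converge in $C^1$. A subsequence of the functions $\theta$ converges weak-$*$ in $L^\infty$. The limiting curve therefore satisfies
$$\ddot K-\dot KK^{-1}\dot K=\theta\dot K$$
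with bounded $\theta$. After the change of time $\int_0^t\exp(\int_0^{t'}\theta)\,dt'$, it is a geodesic.

By (3) we may assume that $\phi(z_0)=I$. Given independent $G,H\in\mathcal P$, choose $u,v$ with $H_{z_0}(u)=G$ and $H_{z_0}(v)=H$. Let $\mathcal B$ be a small disc about $z_0$ in the plane $z_0+\operatorname{span}\{u,v\}$. Its radii are mapped to geodesics, so
$$\phi(\mathcal B)\subset\mathcal N=\exp(\operatorname{span}\{G,H\}).$$
By the inverse function theorem, $\phi$ maps $\mathcal B$ diffeomorphically onto a neighborhood of $I$ in $\mathcal N$.

The determinant equals one on $\mathcal N$, so *every* segment in $\mathcal B$ is mapped to a geodesic. Hence $\mathcal N$ is totally geodesic near $I$, and its tangent plane is invariant under the curvature tensor. By (2), this is (c). ∎

### B. Averaging

*Definition 4:* A quadratic map $W:\mathcal P\to\mathcal P$ is *dominated* if, for some $C$,
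$$-CH^2\preceq W(H)\preceq CH^2\quad\text{for all }H\in\mathcal P.$$

The next lemma is the central step. It turns the single trace inequality in (9) into a matrix upper bound.

*Lemma 3:* If an irreducible model satisfies neither (a) nor (c), then every admissible map is dominated.

*Proof:* Average $W$ with respect to the Haar probability measure:
$$\overline W(H)=\int_\Gamma U^TW(UHU^T)U\,dU.$$
This map is admissible and commutes with conjugation by $\Gamma$. For $A\in\mathcal A$, write the orthogonal projection of $\overline W(A)$ onto $\mathcal A\oplus\mathbb RI$ as $f(A)-c(A)I$, with $f(A)\in\mathcal A$.

By (F2), the diagonal block of $A^2+\overline W(A)$ on $V_\lambda$ is scalar. Thus (9) gives
$$\lambda(A)^2+\lambda(f(A))\ge c(A)\ge0\qquad(\lambda\in\Lambda,\ A\in\mathcal A).\tag{11}$$
Steps 1–3 show that $f=0$ and $c=0$.

*Step 1: The form of $f$ and $c$.* Write $A=\sum_jA_j$ with $A_j\in\mathcal A_j$. The form $c$ is Weyl invariant, so $c(A)=\sum_jc_j\|A_j\|^2$ with $c_j\ge0$.

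The map $f$ is Weyl equivariant. By Solomon's theorem [17], the equivariant polynomial maps of a finite reflection group are generated over the invariants by the gradients of the basic invariants. There are no linear invariants, because $\Sigma$ spans $\mathcal A^*$. Hence $f$ is the gradient of a sum of invariant cubics, one on each $\mathcal A_j$.

An irreducible Weyl group has a nonzero invariant cubic only in type $A_{m-1}$ with $m\ge3$ [18, Sec. 3.7]. In that case $\mathcal A_j$ has coordinates $a\in\mathbb R^m$ with $\sum_i a_i=0$. The roots are $a_i-a_l$, and the cubic is a multiple of $\sum_i a_i^3$. Write the restriction of $\lambda$ to $\mathcal A_j$ as $\sum_i\lambda_ia_i$ with $\sum_i\lambda_i=0$. Then
$$\lambda(f(A))=\sum_jQ_j(A_j),\qquad Q_j=\gamma_j\sum_i\lambda_ia_i^2.\tag{12}$$
The constants $\gamma_j$ do not depend on $\lambda$. For components of other types, we set $\gamma_j=0$ and $Q_j=0$.

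If $\gamma_j\ne0$ and $\lambda$ is nonzero on $\mathcal A_j$, then $Q_j$ is negative on a nonempty open set. Indeed, its values $\gamma_j(\lambda_i+\lambda_l)$ at the vectors $e_i-e_l$, $i<l$, sum to zero and do not all vanish.

*Step 2: $\Sigma$ has several components.* Take the weight $\lambda$ from (F4). For each $j$ choose $A_j$ with $\lambda(A_j)\ne0$ and $Q_j(A_j)\le0$, the inequality being strict if $\gamma_j\ne0$. Multiply the $A_j$ by nonzero scalars so that $\lambda(\sum_jA_j)=0$. Then (11) reads
$$0\ge\sum_jQ_j(A_j)\ge\sum_jc_j\|A_j\|^2\ge0.$$
Hence all $\gamma_j$ and $c_j$ vanish.

*Step 3: $\Sigma$ has one component.* Suppose first that $f\ne0$. Then $\Sigma$ has type $A_{m-1}$ with $m\ge3$. Replacing the coordinates $a$ by $-a$ if necessary, we may assume that $\gamma<0$. Every weight then satisfies
$$\Big(\sum_i\lambda_ia_i\Big)^2\ge|\gamma|\sum_i\lambda_ia_i^2\quad\text{whenever }\sum_ia_i=0.\tag{13}$$

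By (F3), a nonzero weight has the form $w-\frac km\mathbf 1$, where $w\in\mathbb Z^m$ has sum $k\in\{0,\dots,m-1\}$. Also by (F3), we obtain another weight by permuting the entries of $w$, or by moving one unit from a larger entry to a smaller one. These operations produce every integer vector $w'$ majorized by $w$ [19, Ch. 5]. There are three cases to exclude.

- If $k=0$, take $w'=e_1-e_2$. Then (13) fails when $a_1-a_2$ is positive and small compared with $a_1+a_2>0$.
- If $k\ge2$, take $w'=(1,\dots,1,0,\dots,0)$. Then (13) fails at $a=e_1-e_2$.
- If $k=1$ and $w$ is not a coordinate vector, take $w'=(1,1,0,\dots,0,-1)$. Again (13) fails at $a=e_1-e_2$.

To check the majorization in the last case, sort $w$ in decreasing order. Then $w_1\ge1$ and $w_m\le-1$, so the $(m-1)$th partial sum is at least two. The second partial sum is also at least two. This is clear if $w_2\ge1$, and otherwise it is no smaller than the $(m-1)$th. Concavity of the partial sums covers the indices in between.

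Thus the nonzero weights are exactly the $m$ vectors $e_i-\frac1m\mathbf 1$. None of them is a root, so a zero weight space would be invariant, and there is none. Hence $\mathcal A\oplus\mathbb RI$ consists of all matrices that are scalar on each of the $m$ weight spaces. It is closed under squaring, and (F1) gives (a). This contradiction shows that $f=0$.

Now (11) gives $c_1=0$ as soon as some weight vanishes at some nonzero $A$. This is automatic if $r\ge2$. If $r=1$, the failure of (c) means that $\Sigma=\{\pm\alpha,\pm2\alpha\}$. Applying (F3) to $2\alpha$ and then to $\alpha$ gives
$$\Lambda=\{j\alpha:j\in\mathbb Z,\ |j|\le k\}\tag{14}$$
for an integer $k\ge1$. So zero is a weight, and again $c=0$.

*Step 4: Return to $W$.* Since $f=0$ and $c=0$, the positive semidefinite matrix $A^2+\overline W(A)$ has the same diagonal blocks as $A^2$. A positive semidefinite matrix with at most $p$ diagonal blocks is bounded by $p$ times its block diagonal part. Using (F1), we obtain
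$$H^2+\overline W(H)\preceq pH^2,\qquad\operatorname{Tr}\overline W(H)=0\qquad(H\in\mathcal P).$$

The Haar average of a compact orbit lies in the relative interior of its convex hull. Hence $\overline W=\epsilon W+(1-\epsilon)W'$ for some $0<\epsilon<1$ and some admissible $W'$. It follows that $\operatorname{Tr}W(H)=0$ and
$$0\preceq H^2+W(H)\preceq(p/\epsilon)H^2.$$
Thus $W$ is dominated. ∎

### C. Isolated Lines

Let $W$ be dominated. For $A\in\mathcal A$, decompose $W(A)=W_0(A)+\sum_{\alpha>0}W_\alpha(A)$ as in (F2). Polarization gives
$$|y^TW(A)x|\le C\|Ax\|\,\|Ay\|.$$
Taking $x,y$ in weight spaces and using (F3), we get
$$|\lambda(W_0(A))|\le C\lambda(A)^2\qquad(\lambda\in\Lambda),\tag{15}$$
$$W_\alpha=0\text{ on }\ker\lambda\cup\ker(\lambda+\alpha)\qquad(\lambda,\lambda+\alpha\in\Lambda).\tag{16}$$

*Definition 5:* The line through a nonzero weight is *isolated* if it is not contained in the span of the weights outside it.

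*Lemma 4:* If a g-convex model has no isolated line, then its only dominated map is zero.

*Proof:* By (15), the quadratic form $\lambda\circ W_0$ equals $\kappa_\lambda\lambda^2$ for a constant $\kappa_\lambda$. Each nonzero weight can be written as $\lambda=\sum_{i=1}^kb_i\mu_i$, with linearly independent weights $\mu_i$, nonzero $b_i$ and $k\ge2$. Therefore
$$\kappa_\lambda\Big(\sum_ib_i\mu_i\Big)^2=\sum_ib_i\kappa_{\mu_i}\mu_i^2.$$
The coefficient of $\mu_1\mu_2$ shows that $\kappa_\lambda=0$. Since the weights span $\mathcal A^*$, we have $W_0=0$.

The same argument applies to every $\Gamma$-conjugate of $W$. By (F1), $\operatorname{Tr}\{W(H)G\}=0$ whenever $G,H\in\mathcal P$ commute. Elements of $\ker\alpha$ commute with $\mathcal P_\alpha$, so $W_\alpha$ vanishes on $\ker\alpha$.

Some weight $\lambda$ is neither parallel nor orthogonal to $\alpha$, since otherwise $\mathbb R\alpha$ would be an isolated line. By (F3), one of $\lambda\pm\alpha$ is also a weight. Together with (16), this shows that the quadratic map $W_\alpha$ vanishes on three distinct hyperplanes, and so it is zero. Thus $W$ and all its conjugates vanish on $\mathcal A$, and (F1) gives $W=0$. ∎

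*Lemma 5:* If an irreducible model with $r\ge2$ has an isolated line, then (b) holds.

*Proof:* A Weyl invariant subspace of $\mathcal A^*$ is a sum of some of the spaces $\mathcal A_j^*$. By (F4), the weights are therefore not contained in a union of proper invariant subspaces.

Let $\ell_1,\dots,\ell_k$ be the isolated lines, and let $\mathcal U$ be the span of the remaining weights. Then
$$\mathcal A^*=\ell_1\oplus\dots\oplus\ell_k\oplus\mathcal U.$$
The Weyl group permutes the lines and preserves $\mathcal U$. Hence $\mathcal U=0$ and $k=r$. No single line is invariant, since the sum of the others would then be invariant too.

For each $i$ there is thus a root $\alpha$ with $s_\alpha\ell_i\ne\ell_i$. Let $\lambda\in\ell_i$ be a nonzero weight. The open segment from $\lambda$ to $s_\alpha\lambda$ meets none of the lines, so it contains no weight. By (F3),
$$2\langle\lambda,\alpha\rangle/\langle\alpha,\alpha\rangle=\pm1.$$
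This determines $\lambda$ up to sign. Consequently, $\Lambda\subset\{0,\pm\varepsilon_1,\dots,\pm\varepsilon_r\}$ for a basis $\varepsilon_1,\dots,\varepsilon_r$ of $\mathcal A^*$.

Given $A\in\mathcal A$, choose $A'\in\mathcal A$ with $\varepsilon_i(A')=\varepsilon_i(A)^3$ for all $i$. Then $A'=A^3$, and (F1) gives (b). ∎

*Proof of Theorem 1:* Section III shows that 3 implies 2, and 2 clearly implies 1. Assume 1, and suppose that (a), (b) and (c) all fail. Let $W$ be admissible. It is dominated by Lemma 3.

If $r\ge2$, Lemmas 5 and 4 give $W=0$.

If $r=1$, then $\Sigma=\{\pm\alpha,\pm2\alpha\}$ and (14) holds. The value $k=1$ would give $A^3=\alpha(A)^2A$, and hence (b). So $0$, $\alpha$ and $2\alpha$ are weights. Applying (16) with $\lambda=0$ gives $W_\alpha=W_{2\alpha}=0$, that is, $W(A)\in\mathbb RA$. The same holds for every conjugate of $W$.

In both cases $W(H)\in\mathbb RH$ on $\mathcal P$. Lemma 2 now gives (c), a contradiction. ∎

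## V. KRONECKER MODEL

We now apply the classification to the multi-way model
$$x_i\sim\mathcal N(0,Q_1\otimes\dots\otimes Q_J),\qquad Q_j\in\mathbb S_{++}^{p_j},\tag{17}$$
which is g-convex by [1, Sec. IV].

*Theorem 2:* Let $J\ge2$ and $p_j\ge2$ for all $j$. Model (17) has a convex parametrization if and only if $J=2$ and $p_1=p_2=2$.

*Proof:* Here $\mathcal P$ consists of the sums $G_1+\dots+G_J$, where $G_j$ acts as a traceless symmetric matrix on the $j$th factor and as the identity on the others. These matrices generate the full matrix algebra, so the model is irreducible. A product of two or more of the $G_j$, with distinct indices, is orthogonal to $\mathcal L$.

Condition (c) fails by (6), since $r\ge2$. Condition (a) fails because it would put $G_1G_2$ in $\mathcal L$.

Under (b), each coefficient of the polynomial $(\sum_jt_jG_j)^3$ belongs to $\mathcal P$. The coefficient $6G_1G_2G_3$ excludes $J\ge3$. The coefficient $3G_1^2G_2$ forces $G_1^2$ to be scalar for every $G_1$, so $p_1=2$. Likewise $p_2=2$.

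Conversely, in the format $2\times2$ both $G_1^2$ and $G_2^2$ are scalar, and (b) holds. ∎

The exceptional format has an explicit convex program. Let $S$ be the sample covariance, and let $Z=Z_1\otimes I+I\otimes Z_2$ with traceless $Z_1,Z_2\in\mathbb S^2$. The spectrum of $Z$ is symmetric about zero. By (7) and a Schur complement, ML estimation is equivalent to
$$\min_{\rho>0,\,Z,\,Y}\ \operatorname{Tr}\{S(2Y-\rho I)\}-4\log\rho\quad\text{s.t.}\quad\begin{bmatrix}Y&\rho I\\ \rho I&\rho I-Z\end{bmatrix}\succeq0.\tag{18}$$
The inverse covariance is recovered from (7).

## VI. ROBUST AND HYBRID MODELS

Next, we give each sample an unknown scale $q_i>0$:
$$x_i\sim\mathcal N(0,q_i\,Q_1\otimes\dots\otimes Q_J),\qquad i=1,\dots,n.\tag{19}$$
The cases $J=1$ and $J=2$ are the robust and hybrid models of [1]. Stacking the samples gives a single observation with covariance $\operatorname{diag}\{q\}\otimes Q_1\otimes\dots\otimes Q_J$. This is a reducible g-convex model, and Definition 2 applies to its joint likelihood in the scales and the factors.

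*Theorem 3:* Let $n\ge2$, $J\ge1$ and $p_j\ge2$ for all $j$. Model (19) has a convex parametrization if and only if $n=2$, $J=1$ and $p_1=2$.

*Proof:* In the exceptional case, (b) holds by the computation in Theorem 2, and Proposition 2 applies.

Otherwise, compare the model with the full Kronecker model of format $(n,p_1,\dots,p_J)$. Both have the same space $\mathcal A$ of diagonal matrices, and hence the same weights. The larger model is irreducible, has $r\ge2$ and violates (b). By Lemma 5 there is no isolated line.

The root system of the larger model has $J+1\ge2$ components. Its Weyl group permutes the coordinates within each factor, and these permutations also belong to the group $\Gamma$ of the smaller model. When we average an admissible map of the smaller model, the resulting $f$ and $c$ therefore satisfy (11) and have the symmetries of the larger Weyl group. Steps 1, 2 and 4 of Lemma 3 apply without change, so the map is dominated. By Lemma 4 it is zero.

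If a convex parametrization existed, Lemma 2 would give (c). This contradicts (6), since the smaller model has $r\ge2$ and $\Sigma\ne\emptyset$. ∎

For $J=1$, Wiesel obtains a convex problem in $\log q$ by first eliminating the covariance [1, Eq. (28)]. Theorem 3 shows that, except when $n=p_1=2$, no change of variables achieves convexity while keeping all the unknowns.

## VII. CONCENTRATED LIKELIHOODS

One may instead eliminate the scales and then change variables. This leaves Tyler's objective
$$T(K)=p\sum_{i=1}^n\log(x_i^TKx_i)-n\log|K|,\tag{20}$$
which is scale invariant. Here the answer is elementary and does not need irreducibility.

*Theorem 4:* Let $\mathcal M$ be any g-convex model. The following are equivalent.

1. There is a map $\phi$ from a convex set into $\exp\mathcal P$, whose image has nonempty relative interior, such that $T\circ\phi$ is convex for all nonzero $x_1,\dots,x_n$.
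2. The matrices in $\mathcal P$ commute.

*Proof:* If they commute, then $\phi(H)=e^H$ turns (20) into a sum of log-sum-exp functions.

Conversely, taking identical samples shows that $\log(x^T\phi\,x)$ is convex for every $x\ne0$. Given $z_0,z_1$, choose $B$ with $B^T\phi(z_0)B=I$ and $B^T\phi(z_1)B=\operatorname{diag}\{d_i\}$. For $0\le t\le1$, the matrix $B^T\phi((1-t)z_0+tz_1)B$ has determinant one. Its diagonal entries are at most $d_i^t$, whose product is also one. Equality in Hadamard's inequality forces the matrix to be $\operatorname{diag}\{d_i^t\}$. Thus $\phi$ maps segments to geodesics at constant speed.

By (3), we may assume that the image contains a neighborhood of $I$. For small $G,H\in\mathcal P$, consider a triangle whose vertices are mapped to $I$, $e^G$ and $e^H$. Its median from the first vertex is mapped to a geodesic $e^{tF}$, and $e^{tF}$ is the midpoint of $e^{tG}$ and $e^{tH}$. Hence
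$$e^{tF}e^{-tG}e^{tF}=e^{tH},\qquad0\le t\le1.$$
The first order terms give $2F=G+H$. Taking traces and expanding,
$$0=\operatorname{Tr}\{e^{t(G+H)}e^{-tG}\}-\operatorname{Tr}e^{tH}=\frac{t^4}{24}\|[G,H]\|^2+O(t^5).$$
So $G$ and $H$ commute. ∎

The same conclusion holds for the operator scaling objective of [8]. Eliminating the second factor of a two-way Kronecker model leaves, up to constants,
$$p_1\log\Big|\sum_{i=1}^nX_iK_1X_i^T\Big|-p_2\log|K_1|,\qquad X_i\in\mathbb R^{p_2\times p_1}.\tag{21}$$
For $n\ge p_2$, take $X_i=e_ix^T$ for $i\le p_2$ and $X_i=0$ otherwise. Then (21) is a positive multiple of a single term of (20). By Theorem 4, no data-independent change of variables convexifies (21) for all data when $p_1\ge2$ and $n\ge p_2$.

## VIII. DISCUSSION

Among irreducible g-convex models, a change of variables can replace g-convexity only through the three constructions of Section III. For Kronecker models with several factors beyond the format $2\times2$, the change of variables that was unknown in [1] does not exist.

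We have not classified all reducible models, and the answer cannot be read off their blocks. For $P_j\in\mathbb S^{p_j}_{++}$, the block diagonal matrix
$$K(P_1,P_2)=\operatorname{diag}\{I_{p_2}\otimes P_1,\ I_{p_1}\otimes P_2,\ P_1^{-1}\otimes P_2^{-1}\}$$
has determinant one and is matrix convex, by a result of Ando [20]. Its perspective $\rho K(P_1/\rho,P_2/\rho)$ is thus a convex parametrization of a model that has an arbitrary two-way Kronecker block.

The results concern maps into the model that are fixed before the data are seen. Independence of the data is essential, since by the Morse lemma any smooth function is convex in suitable coordinates near a nondegenerate minimum. We make no claim about penalized likelihoods, or about relaxations that leave the model and preserve only the optimal value.

## APPENDIX

*Proof of Lemma 1:* By (5), the functions $x^T\phi\,x$ are convex, so $\phi$ is locally Lipschitz. Put $K=\phi(z)$ and $K_\pm=\phi(z\pm v)$. Then $\Delta=K_++K_--2K\succeq0$. Locally uniformly in $z$,
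$$\log|K_\pm|=\log|K|+\operatorname{Tr}\{K^{-1}(K_\pm-K)\}+O(\|v\|^2).$$
Concavity of $\log|\phi|$ gives $\operatorname{Tr}\{K^{-1}\Delta\}\le C\|v\|^2$, and hence
$$0\preceq\Delta\preceq C\|v\|^2I.$$
A continuous function whose second differences are $O(\|v\|^2)$ has a locally Lipschitz derivative [21, Ch. 3]. By Rademacher's theorem, $D\phi$ is differentiable almost everywhere.

By (3), the curve $\log(K^{-1/2}\phi(z+tv)K^{-1/2})$ lies in $\mathcal L$. Its velocity at $t=0$ is $H=H_z(v)$, so $H\in\mathcal L$. At a point where $D\phi$ is differentiable, put
$$E(v)=K^{-1/2}D^2\phi(z)[v,v]K^{-1/2}\succeq0.$$
The curve then equals
$$tH+\tfrac12t^2(E(v)-H^2)+o(t^2).$$
Thus $E(v)-H^2\in\mathcal L$. The trace of the curve is concave, so $\operatorname{Tr}E(v)\le\|H\|^2$.

Each form $x^TE(\cdot)x$ is positive semidefinite and vanishes on $\ker H_z$. It therefore depends on $v$ only through $H$. This defines $W_z(H)=E(v)-H^2$ on the range of $H_z$, and proves (9) there.

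It remains to show that $H_z$ is onto. The Cauchy–Schwarz inequality for the forms $x^TE(\cdot)x$ gives
$$\|D^2\phi[u,v]\|\le C\|D\phi[u]\|\,\|D\phi[v]\|$$
almost everywhere on each closed ball in $\Omega$. For fixed $u$, the Lipschitz function $g=D\phi[u]$ thus satisfies $\|Dg\|\le C\|g\|$ almost everywhere on the ball. Hence $\log(\|g\|+\epsilon)$ has a Lipschitz constant independent of $\epsilon>0$. Letting $\epsilon\to0$ shows that if $g$ vanishes at one point, then it vanishes on the ball.

Since $\Omega$ is connected, $\ker D\phi(z)$ does not depend on $z$. By the rank theorem, $\phi(\Omega)$ is a countable union of submanifolds whose dimension is the rank of $D\phi$. The image contains an open subset of $\mathcal M$, so this rank equals $\dim\mathcal L$. ∎
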